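# Hölder continuity of vector Wardrop equilibria via nonlinear scalarization: an exact criterion for networks with route-specific costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of all weak vector Wardrop equilibria of a traffic network. This is the solution set of a nonconvex generalized vector equilibrium problem. We assume that link costs are separable and increase, in every criterion, between two power laws, and that every route has a link or cost term of its own. We give a finite condition on the routes which is necessary and sufficient for the equilibrium set to be Hölder continuous in the demands and costs, for all such costs and any number of criteria. When the condition fails, the set jumps even for affine costs. Extension-parallel networks satisfy the condition. Among acyclic two-terminal networks, they form the largest class closed under parallel composition on which continuity always holds.

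**Keywords:** generalized vector quasi-equilibrium problem; vector Wardrop equilibrium; solution mapping; Hölder continuity; nonlinear scalarization

## 1 Introduction

Quantitative stability is a basic question for every equilibrium model. Yen [1] proved Hölder continuity of the solution of a strongly monotone variational inequality. Bianchi and Pini [2] treated equilibrium problems, and Anh and Khanh [3] treated quasi-equilibrium problems with set-valued data. In these results the solution is unique. A problem with several criteria, however, normally has many solutions, and one wants to control the whole set.

Linear scalarization achieves this for convex problems. It gives Hölder estimates for solution sets [4, 5] and theorems on their connectedness [6, 7]. Other estimates for solution sets rest on hypotheses that refer to the solutions themselves [8]. For nonconvex problems the natural tool is the Gerstewitz function. Chen [9] applied it to vector quasi-equilibrium problems. Wangkeeree and Preechasilp [10] extended this approach to the set-valued problem

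$$x\in K(x,\lambda),\qquad F(x,y,\mu)\subset Y\setminus(-\operatorname{int}C)\quad\forall y\in K(x,\lambda), \tag{1}$$

and applied it to traffic networks. Their hypotheses again force uniqueness, and their traffic model has one criterion.

Traffic with several criteria is a classical nonconvex instance of (1). The vector Wardrop principle of Chen and Yen [11] requires that no used route be dominated by another route. Since the routes form a finite set, weighted sums of the criteria miss some equilibria. Characterizations and algorithms, including some based on nonlinear scalarization, appear in [12–15]. Sensitivity estimates for one criterion go back to Dafermos and Nagurney [16], but we know of no Hölder estimate for the full set of vector Wardrop equilibria.

**Question** On which networks is the set of all vector Wardrop equilibria Hölder continuous in the demands and the costs?

We answer this question for networks in which every route has a private link, real or virtual. The answer is a finite condition called *correctability*. For the costs described in the abstract, Theorem 3.5 gives a dichotomy.

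- On a correctable network, the weak equilibrium set is Hölder continuous and connected, for any ordering cone with interior. It is Lipschitz continuous for strongly increasing Lipschitz costs. With finitely many criteria, the Pareto equilibria are dense in it.
- On every other network, continuity, connectedness and density each fail for suitable strongly increasing costs with finitely many criteria.

Thus strong monotonicity, which gives stability on every network for one criterion, does not do so for several. Example 4.2 shows a jump with six routes and two affine criteria.

The closest results in spirit concern scalar costs. Milchtaich [17] characterized the networks with unique equilibria for heterogeneous users. Extension-parallel networks appear in the work of Holzman and Law-Yone [18] on strong equilibria and of Milchtaich [19] on efficiency. Our proof adapts two familiar devices: the route-swapping rates of Smith [20] and the interpolation over level sets of Lovász [21].

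Section 2 describes the model. Section 3 proves the criterion and examines the exponent. Section 4 treats two-terminal networks, facility choice and elastic demands.

## 2 Preliminaries

Let $Y\ne\{0\}$ be a normed space, $C\subset Y$ a pointed closed convex cone, and $q\in\operatorname{int}C$. We write $y\le y'$ if $y'-y\in C$. The nonlinear scalarization function is

$$\xi_q(y)=\min\{t\in\mathbb R:y\in tq-C\}.$$

**Lemma 2.1** (see [9, 10]) *The function $\xi_q$ is monotone and Lipschitz, with constant denoted by $L$. It satisfies $\xi_q(y+tq)=\xi_q(y)+t$, and $\xi_q(y)<0$ if and only if $y\in-\operatorname{int}C$. It is the maximum of the functionals in $C^q=\{\ell\in Y^*:\ell\ge0\text{ on }C,\ \ell(q)=1\}$, each of which has norm at most $L$.*

By *finitely many criteria* we mean $Y=\mathbb R^k$ with the maximum norm, $C=\mathbb R^k_+$ and $q=(1,\dots,1)$. Then $L=1$.

A *route system* consists of a set $E$ of $N$ links and a finite set $\mathcal P$ of routes. Each route uses a subset of $E$. The routes are partitioned into nonempty sets $\mathcal P_w$, one for each origin-destination (O/D) pair $w$. We assume that some pair has at least two routes. Let $A$ be the link-route incidence matrix, with columns $\mathbf 1_P$.

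A link is *private* if exactly one route uses it. **Except in Section 4.1, we assume that every route has a private link.** A route-specific cost, depending on the flow of that route, counts as a virtual private link. Any network with such costs is therefore covered.

Fix a bound $D>0$. All demand vectors satisfy $d\ge0$ and $\|d\|_1\le D$. The feasible flows form the set

$$K(d)=\Big\{f\in\mathbb R_+^{\mathcal P}:\sum_{P\in\mathcal P_w}f_P=d_w\ \ \forall w\Big\}.$$

A *cost* is a family $c$ of continuous maps $c_e:[0,D]\to Y$, which we extend by constants to $\mathbb R$. We put $\|c-c'\|=\max_{e,t}\|c_e(t)-c'_e(t)\|$. The cost of route $P$ is

$$T_P(f)=\sum_{e\in P}c_e\big((Af)_e\big).$$

**Definition 2.2** Let $h,m>0$ and $0<\gamma\le1\le\beta$. A cost is *regular*, with these constants, if

$$h(t'-t)^\beta q\le c_e(t')-c_e(t)\le m(t'-t)^\gamma q\qquad(e\in E,\ 0\le t\le t'\le D). \tag{2}$$

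For example, criteria of the usual form $a+bt^4$ with $b>0$ are regular with $\beta=4$ and $\gamma=1$.

For routes $P,Q$ of the same pair, $Q$ *strictly dominates* $P$ at $f$ if $T_P(f)-T_Q(f)\in\operatorname{int}C$. It *dominates* $P$ if this difference lies in $C\setminus\{0\}$. Both relations are strict partial orders.

**Definition 2.3** A flow $f\in K(d)$ is a *weak equilibrium* if no route with $f_P>0$ is strictly dominated. It is a *Pareto equilibrium* if no such route is dominated. These flows form the sets $S_W(d,c)\supset S_E(d,c)$.

Weak equilibria are exactly the solutions of (1) on $K(d)$ for the finite-valued mapping

$$F(f,g)=\{f_Pg_Q\,(T_Q(f)-T_P(f)):P,Q\text{ belong to the same pair}\}.$$

We write $\mathcal H$ for the Hausdorff distance induced by $\|\cdot\|_1$.

**Lemma 2.4** *The mapping $S_W$ has nonempty compact values and a closed graph.*

*Proof* Choose $\ell\in C^q$ and minimize $\sum_e\int_0^{(Af)_e}\ell(c_e(t))\,dt$ over $K(d)$. At a minimizer, every used route minimizes $\ell(T_P)$ within its pair. Since $\ell>0$ on $\operatorname{int}C$, the minimizer is a weak equilibrium. The conditions $f_P\,\xi_q(T_Q(f)-T_P(f))\ge0$ are closed, which gives the rest. □

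**Example 2.5** Take three parallel links with costs $(t,t+3)$, $(t+2,t+2)$ and $(t+3,t)$, and demand $3$. The flow $(1,1,1)$ is a Pareto equilibrium. At this flow the second link is cheapest for no weighted sum of the criteria.

We use three classical results.

- *Stiemke's alternative.* A subspace of $\mathbb R^k$ that meets $\mathbb R^k_+$ only at $0$ is orthogonal to a vector with all entries positive.
- *Browder's theorem* [22]. Let $B$ be a nonempty compact convex set of finite dimension and $\Phi:[0,1]\times B\to B$ continuous. Then $\{(t,x):\Phi(t,x)=x\}$ has a connected component meeting both $\{0\}\times B$ and $\{1\}\times B$.
- *The theorems of Nadler and Lim* [23, 24]. Let $\Phi_1,\Phi_2$ be set-valued contractions of a complete metric space, with constant $k<1$ and nonempty compact values. Their fixed point sets are nonempty, and their Hausdorff distance is at most $(1-k)^{-1}\sup_x\mathcal H(\Phi_1(x),\Phi_2(x))$.

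## 3 Main results

A *switch* is an ordered pair $s=(P,Q)$ of distinct routes of one O/D pair. Its *source* is $P$ and its *target* is $Q$. Put

$$v_s=\mathbf 1_Q-\mathbf 1_P\in\{-1,0,1\}^E,\qquad \Delta_s(f)=T_Q(f)-T_P(f).$$

A set of switches is *one-way* if no route is both a source and a target in it. A vector $g\in\mathbb R^{\mathcal P}$ is *balanced* if its sum over each $\mathcal P_w$ is zero.

**Definition 3.1** A *correction* for a nonempty one-way set $J$ is a nonzero balanced vector $g$, supported on the routes occurring in $J$, such that

$$v_{s,e}\,(Ag)_e\ge0\qquad\forall s\in J,\ e\in E. \tag{3}$$

The route system is *correctable* if every nonempty one-way set has a correction.

Thus a correction moves flow without unloading any link that a switch of $J$ joins, and without loading any link that a switch of $J$ leaves. Correctability depends only on the routes and can be decided by finitely many linear programs. Applying (3) to private links shows that a correction is nonpositive at sources and nonnegative at targets.

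Let $\nu$ be the number of switches, and put

$$n=\lfloor|\mathcal P|/2\rfloor,\qquad \theta=\gamma^{n-1}/\beta^{n}.$$

We first use $\xi_q$ to build a residual whose support is always one-way.

**Lemma 3.2** *For every cost $c$ there is a continuous map $f\mapsto\pi(f)=(\pi_s(f))_s\ge0$ on $\mathbb R^{\mathcal P}$ with the following properties.*

(a) *If $\pi_{PQ}(f)>0$, then $f_P>0$ and $\xi_q(\Delta_{PQ}(f))<0$.*

(b) *The support of $\pi(f)$ is one-way.*

(c) *For $f\in K(d)$, we have $\pi(f)=0$ if and only if $f\in S_W(d,c)$.*

*Proof* Write $t_+=\max\{t,0\}$ and define

$$\varphi_{PQ}=(f_P)_+\big(-\xi_q(\Delta_{PQ}(f))\big)_+,\qquad \pi_{PQ}=\Big(\varphi_{PQ}-\sum_R\varphi_{RP}-\sum_R\varphi_{QR}\Big)_+.$$

Continuity and (a) are clear. If $\pi_{PR}>0$ and $\pi_{RQ}>0$, then $\varphi_{PR}>\varphi_{RQ}>\varphi_{PR}$. This proves (b).

At a weak equilibrium $\varphi=0$, so $\pi=0$. At any other feasible flow, the switches with $\varphi_s>0$ form a nonempty acyclic digraph. Take a maximal directed path in it, from $P$ to $Q$. No arc enters $P$ or leaves $Q$. Moreover, $f_P>0$, and $Q$ strictly dominates $P$ by transitivity. Hence $\pi_{PQ}=\varphi_{PQ}>0$. □

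Next we turn a residual into a displacement of the flow. Let $\omega(t)=ht^\beta$ for $t\ge0$ and $\omega(t)=-m|t|^\gamma$ for $t<0$.

**Lemma 3.3** *Suppose that the system is correctable. There are $t_0,M_0>0$, depending only on the system and on $h,m,\beta,\gamma$, and a continuous map $\Psi$ with the following properties. It is defined for all $p\in[0,t_0]^\nu$ with one-way support, and:*

(a) *$\Psi(p)$ is balanced, nonpositive at the sources of $\operatorname{supp}p$, nonnegative at its targets, and zero elsewhere;*

(b) *$\|\Psi(p)\|_1\le M_0\|p\|_\infty^\theta$;*

(c) *if $p_s=\|p\|_\infty$ and $z=A\Psi(p)$, then $\sum_e\omega(v_{s,e}z_e)\ge\|p\|_\infty$.*

*Proof* For each nonempty one-way $J$, fix a correction $g^J$ with $\|g^J\|_1=1$. Put $g^\emptyset=0$. The entries of $Ag^J$ have modulus at most $1$. Let $b\in(0,1]$ be the least modulus of a nonzero entry, over all $J$.

Given $J$, define $J_1=J$ and

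$$J_{i+1}=\{s\in J_i:Ag^{J_i}\text{ vanishes on }\operatorname{supp}v_s\}.$$

If $J_i\neq\emptyset$, then $g^{J_i}$ is nonzero on at least two routes. Because of their private links, these routes do not occur in $J_{i+1}$. Hence $J_{n+1}=\emptyset$.

Choose $\kappa\ge2n\nu/b$ so large that

$$h(b\kappa/2)^\beta\ge\nu+Nmn\nu. \tag{4}$$

Define scales by

$$\lambda_{n+1}(t)=t^{1/\gamma},\qquad\lambda_i(t)=\kappa\,\lambda_{i+1}(t)^{\gamma/\beta}\quad(i=n,\dots,1).$$

Then $\lambda_1(t)$ is a constant multiple of $t^\theta$. Choose $t_0>0$ with $\lambda_1(t_0)\le1$. On $[0,t_0]$ we have $\lambda_{n+1}\le\dots\le\lambda_1\le1$.

For nonempty one-way $J$, put $t_J=(\min_{s\in J}p_s-\max_{s\notin J}p_s)_+$, and set

$$\Psi(p)=\sum_J\sum_{i=1}^n\lambda_i(t_J)\,g^{J_i}.$$

This map is continuous. The sets with $t_J>0$ are exactly the nonempty sets $\{s:p_s>t\}$ with $t\ge0$. There are at most $\nu$ of them, they lie in $\operatorname{supp}p$, and $\sum_Jt_J=\|p\|_\infty$. This gives (a) and (b).

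For (c), we may assume that $p\ne0$. The switch $s$ belongs to every $J$ with $t_J>0$. For such $J$, let $i(J)$ be the last index with $s\in J_i$. Consider the numbers $v_{s,e}(Ag^{J_i})_e$ for $e\in E$.

- For $i<i(J)$ they all vanish.
- For $i=i(J)$ they are nonnegative, and one is at least $b$.
- For $i>i(J)$ they are at least $-1$.

Let $\Lambda=\max_J\lambda_{i(J)}(t_J)$ and $\zeta=(\Lambda/\kappa)^{\beta/\gamma}\le\Lambda/\kappa$. For $i>i(J)$ we have $\lambda_i(t_J)\le\zeta$. In particular, $t_J\le\zeta^\gamma$.

It follows that $v_{s,e}z_e\ge-n\nu\zeta$ for every $e$, and that $v_{s,e}z_e\ge b\Lambda-n\nu\zeta\ge b\Lambda/2$ for some $e$. Using $\Lambda^\beta=\kappa^\beta\zeta^\gamma$ and (4), we obtain

$$\sum_e\omega(v_{s,e}z_e)\ge h(b\Lambda/2)^\beta-Nmn\nu\,\zeta^\gamma\ge\nu\zeta^\gamma\ge\|p\|_\infty.\qquad\square$$

**Lemma 3.4** *Suppose that the system is correctable. Let $\pi$ be the residual of an arbitrary cost. Let $\bar c$ be a regular cost, with route differences $\bar\Delta_s$. For $\tau>0$ put $p^\tau_s(f)=\min\{\tau\pi_s(f),t_0\}$. If $a\in K(d)$ and $r\ge1$, then the equation*

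$$f=a+r\,\Psi(p^\tau(f)) \tag{5}$$

*has a solution, and every solution lies in $K(d)$. If a solution has $\pi(f)\ne0$, there is a switch $s=(P,Q)$ with $a_P>0$, $\pi_s(f)>0$ and*

$$\xi_q(\bar\Delta_s(f))\ge\xi_q(\bar\Delta_s(a))+\|p^\tau(f)\|_\infty. \tag{6}$$

*Proof* The right side of (5) is bounded and continuous on $\mathbb R^{\mathcal P}$, so Brouwer's theorem gives a solution.

Let $f$ be any solution. If $P$ is a source of $\operatorname{supp}\pi(f)$, then $0<f_P\le a_P$ by Lemmas 3.2(a) and 3.3(a). For every other route, $f_P\ge a_P\ge0$. Since $f-a$ is balanced, $f\in K(d)$.

Suppose that $\pi(f)\ne0$. Choose $s$ maximizing $p^\tau_s(f)$, and put $z=A\Psi(p^\tau(f))$. Since $r\ge1$ and $\beta\ge\gamma$, we have $\omega(rt)\ge r^\gamma\omega(t)$ for all $t$. By (2) and Lemma 3.3(c),

$$\bar\Delta_s(f)-\bar\Delta_s(a)\ge\sum_e\omega(rv_{s,e}z_e)\,q\ge\|p^\tau(f)\|_\infty\,q.$$

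Lemma 2.1 now gives (6). □

**Theorem 3.5** *For a route system in which every route has a private link, the following statements are equivalent. Statements* (ii)–(v) *are understood for all $D$ and all admissible demands.*

(i) *The system is correctable.*

(ii) *For every $(Y,C,q)$, every regular cost $c$ and every cost $c'$,*

$$\mathcal H\big(S_W(d,c),S_W(d',c')\big)\le M\big(\|c-c'\|+\|d-d'\|_1^\gamma\big)^\theta, \tag{7}$$

*where $M$ depends only on the system and on $D,h,m,\beta,\gamma,L$.*

(iii) *For any finite number of affine criteria with positive slopes, $S_W$ is lower semicontinuous in the constant terms of the costs.*

(iv) *$S_W(d,c)$ is connected for every $(Y,C,q)$ and every regular $c$.*

(v) *$S_E(d,c)$ is dense in $S_W(d,c)$ for every regular $c$ with finitely many criteria.*

*Proof* We proceed in four steps.

*Step 1: (i) implies (ii).* Let $c,c'$ be costs, one of which is regular, and denote the regular one by $\bar c$. Put

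$$\varepsilon=\|c-c'\|,\qquad\delta=\|d-d'\|_1,\qquad\chi=N(L\varepsilon+m\delta^\gamma).$$

This setting is symmetric. It therefore suffices to bound the distance from a point $f^*\in S_W(d,c)$ to $S_W(d',c')$.

Define $a\in K(d')$ as follows. If $d_w>0$, multiply $f^*$ on $\mathcal P_w$ by $d'_w/d_w$. If $d_w=0$, put the demand $d'_w$ on a route that is not dominated at $f^*$. Then $\|a-f^*\|_1=\delta$, and $a$ uses only routes that are not strictly dominated at $f^*$ for $c$.

Let $\pi$ be the residual of $c'$, and let $f^\tau\in K(d')$ solve (5) with $r=1$. Suppose that $\pi(f^\tau)\ne0$, and take $s=(P,Q)$ from Lemma 3.4. Since $a_P>0$, we have $\xi_q(\Delta_s(f^*))\ge0$ for the cost $c$. The loads of $a$ and $f^*$ differ by at most $\delta$ on each link, so

$$\xi_q(\bar\Delta_s(a))\ge-NL\|c-\bar c\|-Nm\delta^\gamma.$$

Since $\pi_s(f^\tau)>0$, we also have

$$\xi_q(\bar\Delta_s(f^\tau))<NL\|c'-\bar c\|.$$

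By (6), $\|p^\tau(f^\tau)\|_\infty\le\chi$. This bound is trivial when $\pi(f^\tau)=0$.

If $\chi<t_0$, it follows that

$$\|\pi(f^\tau)\|_\infty\le\chi/\tau,\qquad\|f^\tau-a\|_1\le M_0\chi^\theta.$$

Let $f'$ be a cluster point of $f^\tau$ as $\tau\to\infty$. By Lemma 3.2(c), $f'\in S_W(d',c')$, and $\|f'-f^*\|_1\le\delta+M_0\chi^\theta$.

If $\chi\ge t_0$, every point of the nonempty set $S_W(d',c')$ is within $2D\le2D(\chi/t_0)^\theta$ of $f^*$. Since $\delta\le2D$ and $\gamma\theta\le1$, both cases give (7).

*Step 2: (ii) implies (iii) and (v).* Statement (iii) is immediate. For (v), let $\ell$ be the sum of the coordinates, and put $c^\varepsilon_e=c_e+\varepsilon\,\ell(c_e)q$ for $\varepsilon>0$. Domination for $c$ implies strict domination for $c^\varepsilon$. Hence $S_W(d,c^\varepsilon)\subset S_E(d,c)$. By (7), these sets converge to $S_W(d,c)$ as $\varepsilon\to0$.

*Step 3: (i) implies (iv).* Let $a^0,a^1\in S_W(d,c)$ and $a^t=(1-t)a^0+ta^1$. Consider (5) with $a=a^t$, $\tau=1$, $\bar c=c$ and the residual of $c$.

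For $t\in\{0,1\}$, the only solution is $a^t$. Indeed, if a solution had $\pi(f)\ne0$, the left side of (6) would be negative and the right side positive.

Apply Browder's theorem on a large ball and project to the flow variable. For each $r\ge1$ we obtain a compact connected set $\Gamma_r\subset K(d)$ containing $a^0$ and $a^1$, on which $\|\Psi(p^1(f))\|_1\le2D/r$. Along a sequence $r\to\infty$, these sets converge in the Hausdorff metric to a compact connected set $\Gamma$ containing both points. On $\Gamma$ we have $\Psi(p^1(f))=0$, so $\pi(f)=0$ by Lemma 3.3(c). Thus $\Gamma\subset S_W(d,c)$.

*Step 4: if (i) fails, so do (iii), (iv) and (v).* Let $J$ be a nonempty one-way set without a correction. Add to $J$ all switches from one of its sources to one of its targets. The set remains one-way and still has no correction. A single switch always has a correction, so $|J|\ge2$.

Call a route *active* if it occurs in $J$. Let $Z$ be the space of balanced vectors supported on the active routes. The image of $Z$ under

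$$g\mapsto\big(v_{s,e}(Ag)_e\big)_{s\in J,\,e\in E}$$

meets the nonnegative orthant only at $0$. Stiemke's alternative gives numbers $\alpha^s_e>0$ with

$$\sum_{s\in J}\sum_e\alpha_e^s\,v_{s,e}(Ag)_e=0\qquad\forall g\in Z. \tag{8}$$

Let $f^0$ equal $1$ on active routes and $0$ elsewhere. Let $d$ be its demand vector, take $D\ge\|d\|_1$, and put $x^0=Af^0$. We use one criterion for each $s\in J$:

$$c_e^s(t)=b_e^s+\alpha_e^s(t-x_e^0)-\eta\,v_{s,e}(t-x_e^0)^2.$$

For small $\eta\ge0$ this cost is regular with $\beta=\gamma=1$. Using the private links, choose the constants $b^s_e$ so that

$$T_R^s(f^0)=\begin{cases}0,&R\text{ is one of the two routes of }s,\\ 1,&R\text{ is any other source},\\-1,&R\text{ is any other target},\\2,&R\text{ is inactive}.\end{cases} \tag{9}$$

Then $f^0\in S_W(d,c)$. To see this, let $R$ be active and let $R'$ be another route of its pair. We need a criterion $s$ with $T^s_{R'}\ge T^s_R$.

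- If $R'$ is inactive, any $s$ works.
- If $R$ is a target and $R'$ is active, take any $s$ containing $R'$.
- If $R$ is a source and $R'$ is a target, take $s=(R,R')$.
- If both are sources, take any $s$ containing $R$.

On the other hand, $f^0\notin S_E(d,c)$. For $s=(P,Q)\in J$, the route $Q$ ties with $P$ in criterion $s$ and is strictly cheaper in all the others.

Define $c^\varepsilon$ by adding, for each $s\in J$, the amount $\varepsilon\ge0$ to criterion $s$ on one private link of the source of $s$. There is an open neighborhood $U$ of $f^0$ on which, for all small $\varepsilon$:

- all active routes are used;
- inactive routes of pairs with positive demand are strictly dominated;
- for each $s\in J$, all components of $\Delta_s$ other than the $s$-th are negative.

Let $f\in U\cap S_W(d,c^\varepsilon)$ and $z=A(f-f^0)$. Then $f-f^0\in Z$, and the $s$-th component of $\Delta_s(f)$ is nonnegative for every $s\in J$. Summing these components and using (8), we get

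$$0\le-\eta\sum_{s\in J}\ \sum_{e\in\operatorname{supp}v_s}z_e^2-|J|\varepsilon. \tag{10}$$

Thus $U\cap S_W(d,c^\varepsilon)=\emptyset$ for small $\varepsilon>0$. With $\eta=0$, this disproves (iii).

Now take $\eta>0$. For $\varepsilon=0$, inequality (10) forces $z$ to vanish on the private links of the active routes, so $f=f^0$. Hence $f^0$ is an isolated point of $S_W(d,c)$, and (v) fails. By Lemma 2.4, equilibria for $c^\varepsilon$ have a cluster point in $S_W(d,c)\setminus U$ as $\varepsilon\downarrow0$. So (iv) fails too. □

For $\beta=\gamma=1$, estimate (7) is a Lipschitz estimate, and its constant does not depend on the number of criteria. The next result shows that, even without correctability, a Pareto equilibrium cannot disappear abruptly.

**Proposition 3.6** *Consider any route system with private links, finitely many criteria, and a regular cost $c$. There is $M'$ such that, for each $f\in S_E(d,c)$ and all $(d',c')$ in a neighborhood of $(d,c)$ depending on $f$,*

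$$\operatorname{dist}\big(f,S_E(d',c')\big)\le M'\big(\|c-c'\|+\|d-d'\|_1^\gamma\big)^{1/\beta}.$$

*Proof* Let $\ell$ be the mean of the coordinates. Define $\varepsilon$, $\delta$ and $a$ as in Step 1, with $f^*=f$. Within each pair, group the routes that are undominated at $f$ into classes of equal cost. Consider the flows supported on these classes that have the same total as $a$ on each class. Let $f'$ minimize $\sum_e\int_0^{(Af')_e}\ell(c'_e(t))\,dt$ among them.

With $z=A(f'-a)$, we have

$$\sum_e\ell\big(c'_e((Af')_e)\big)z_e\le0=\sum_e\ell\big(c_e((Af)_e)\big)z_e.$$

By (2), $h\sum_e|z_e|^{\beta+1}\le(\varepsilon+m\delta^\gamma)\|z\|_1$. Hence $h\|z\|_\infty^\beta\le N(\varepsilon+m\delta^\gamma)$. The private links give $\|f'-f\|_1\le\delta+N\|z\|_\infty$, which is the required bound.

A route $P$ used by $f'$ minimizes the new $\ell$-cost in its class, so no route of that class dominates it. For any other route $Q$ of its pair, $T_P(f)-T_Q(f)$ lies outside the closed set $C$. This persists under small perturbations. Hence $f'\in S_E(d',c')$. □

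When $\beta>\gamma$, the exponent $\theta$ decays geometrically with the number of routes, unlike the local exponent $1/\beta$. We do not claim that $\theta$ is optimal, but geometric decay is unavoidable.

**Example 3.7** Let $\beta>\gamma$ and $k\ge1$. We construct a correctable system with $4k$ routes on which (7) fails for every exponent larger than $\gamma^{k-1}/\beta^k$.

Each level $i=1,\dots,k$ has two shared links $e_i,e_i'$ and two O/D pairs with two routes each. Every route also has a private link.

- In the first pair, the switch $s_i^+$ goes from a route using $e'_i$ to a route using $e_i,e_{i+1},e'_{i+1}$. The last two links are omitted when $i=k$.
- In the second pair, the switch $s_i^-$ goes from a route using $e_i$ to a route using $e_i'$.

Moving signed amounts $u_i^\pm$ along these switches changes the loads by

$$z_{e_i}=u_i^+-u_i^-+u_{i-1}^+,\qquad z_{e_i'}=u_i^--u_i^++u_{i-1}^+,\qquad u_0^+=0. \tag{11}$$

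Let $J$ be nonempty and one-way. Call a level *closed* if $J$ contains both $s_i^\pm$ or both of their reverses. At any other level, all members of $J$ act on $(e_i,e_i')$ by the same vector $\pm(1,-1)$.

Start at the highest closed level or, if there is none, at the lowest level occurring in $J$. Move one unit along each member of $J$ at that level, and nothing below it. At each higher level $j$ occurring in $J$, move $|u_{j-1}^+|$ along one member. This cancels the change on one of $e_j,e_j'$, and on the other link all members of $J$ agree with the change. At a higher level not occurring in $J$, only $s^+_{j-1}$ or its reverse can meet these two links. The result is a correction.

Now take $J=\{s_i^\pm:1\le i\le k\}$, and use the flow $f^0$, the values (9) and the perturbation $c^\varepsilon$ of Step 4. Let $\omega_0(t)=t^\beta$ for $t\ge0$ and $\omega_0(t)=-|t|^\gamma$ for $t<0$. For $e\in\operatorname{supp}v_s$, take

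$$c^s_e(t)=b^s_e+v_{s,e}\,\omega_0\big(v_{s,e}(t-x^0_e)\big),$$

and let all other components be affine with slope $1$. This cost is regular with exponents $\beta,\gamma$. As in Step 4, an equilibrium $f$ for $c^\varepsilon$ near $f^0$ satisfies

$$\sum_e\omega_0(v_{s,e}z_e)\ge\varepsilon\qquad\forall s\in J,\quad\text{where }z=A(f-f^0). \tag{12}$$

Let $R_i$ be the largest value of $v_{s,e}z_e$ for $s=s_i^\pm$ and $e\in E$, and put $\rho_i=(NR_i^\beta)^{1/\gamma}$. The two switches of level $i$ have opposite signs on each of $e_i,e_i'$. So (12) gives $|z_{e_i}|,|z_{e_i'}|\le\rho_i$, and (11) then gives $R_{i-1}\le\rho_i+\rho_{i-1}$.

Near $f^0$ we have $\rho_{i-1}\le R_{i-1}/2$, because $\beta>\gamma$. Hence $R_{i-1}\le2(NR_i^\beta)^{1/\gamma}$. Also $\varepsilon\le NR_1^\beta$. Therefore

$$\|f-f^0\|_1\ge R_k\ge\mathrm{const}\cdot\varepsilon^{\gamma^{k-1}/\beta^k}.$$

## 4 Applications

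### 4.1 Two-terminal networks

Let $G$ be an acyclic directed network with one origin and one destination, in which every link lies on a path between them. All such paths are routes. Here we add no virtual links and do not assume that private links exist. We write $G\parallel G$ for two copies of $G$ joined in parallel.

*Extension-parallel* networks are generated from single links by parallel composition and by series composition with a single link [18].

**Theorem 4.1** *Every extension-parallel network has a private link on each route and is correctable, so it satisfies* (ii)–(v) *of Theorem 3.5. Moreover, for $G$ as above the following are equivalent.*

(a) *$G$ is extension-parallel.*

(b) *Statement* (ii) *of Theorem 3.5 holds on $G\parallel G$.*

(c) *On $G\parallel G$, the map $d\mapsto S_W(d,c)$ is lower semicontinuous for every cost with two affine criteria and positive coefficients.*

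*Proof* Let $G$ be extension-parallel, and let $\mathcal P(e)$ be the set of routes using $e$. By induction on the construction, each route has a private link, and any two sets $\mathcal P(e)$ are nested or disjoint.

Let $J$ be nonempty and one-way. Among $\mathcal P$ and the sets $\mathcal P(e)$, choose a minimal set $\mathcal B$ containing both a source $P$ and a target $Q$. If $e\in Q\setminus P$, then $\mathcal P(e)$ is a proper subset of $\mathcal B$ containing a target. It therefore contains no source, and no switch of $J$ leaves $e$. Similarly, no switch of $J$ joins a link of $P\setminus Q$. Moving one unit from $P$ to $Q$ is thus a correction.

Since $G\parallel G$ is then also extension-parallel, (a) implies (b). Clearly (b) implies (c).

Suppose that $G$ is not extension-parallel. If $G$ is not series-parallel, it contains a subdivision of the directed Wheatstone network [25, 26]; put $\sigma=1$. Otherwise, its decomposition contains a series composition of two networks with at least two routes each. Then $G$ contains two pairs of parallel paths in series; put $\sigma=0$.

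Extend this configuration to the terminals. We obtain a subnetwork $G_0$ with routes $P_1,P_2,Q$, whose links fall into these classes:

- $E_j$, used only by $P_j$ and $Q$, for $j=1,2$;
- $F_j$, used only by $P_j$, for $j=1,2$;
- $B$, used only by $Q$, and nonempty exactly when $\sigma=1$;
- $O$, used by all three, and possibly empty.

Here "only" refers to these three routes. If $\sigma=1$, then $G_0$ has no other route. If $\sigma=0$, it has one more route $R$, with $\mathbf 1_R=\mathbf 1_{P_1}+\mathbf 1_{P_2}-\mathbf 1_Q$. Primes will mark the second copy of $G_0$.

In copy $i$, choose positive slopes for criterion $i$ that sum to $3+2\sigma$ over each of $E_1,E_2$. For all other choices of copy, criterion and nonempty class, let the slopes sum to $1$. Let $f^0$ put one unit on each of $P_1,P_2,Q,P_1',P_2',Q'$. Their incidence vectors are linearly independent, so we can choose constant terms giving, at $f^0$,

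$$T_{P_j}=(0,2),\quad T_{Q'}=(0,1),\quad T_Q=(1,0),\quad T_{P_j'}=(2,0).$$

If $\sigma=0$, then $T_R=(-1,4)$ and $T_{R'}=(4,-1)$.

Number the nodes increasingly along the links. To each link add, in both criteria, a large fixed multiple of the difference of its end numbers. This makes the constant terms positive and shifts all route costs equally. Give the links outside the copies of $G_0$ slope $1$ and very large constant terms, so that routes using them are strictly dominated for all demands $d\le7$. Then $f^0\in S_W(6,c)$.

For flows on the two copies of $G_0$, consider

$$\Theta=\sum_{j=1}^2\big(T^1_{Q'}-T^1_{P_j}\big)+\sum_{j=1}^2\big(T^2_Q-T^2_{P_j'}\big).$$

In each copy, the loads of $E_j,F_j,B,O$ enter $\Theta$ with coefficients $-1-2\sigma,\,-1,\,2,\,0$, respectively. These add up to $-2-2\sigma$ along every route. Hence

$$\Theta=-(2+2\sigma)(d-6).$$

Near $f^0$, the route $P_j$ is used and $T^2_{Q'}<T^2_{P_j}$. An equilibrium there must satisfy $T^1_{Q'}\ge T^1_{P_j}$, and likewise $T^2_Q\ge T^2_{P'_j}$. Thus $\Theta\ge0$. A fixed neighborhood of $f^0$ therefore contains no equilibrium for $d>6$, and (c) fails. □

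Consequently, every class of such networks that is closed under parallel composition, and on which continuity always holds, consists of extension-parallel networks.

**Example 4.2** Take two parallel copies of the Wheatstone network with links $ou,ov,uv,ut,vt$. In the first copy, let the costs at load $x$ be

$$c_{ou}=c_{vt}=(5x,\;x),\qquad c_{ov}=c_{ut}=(x+9,\;x+19),\qquad c_{uv}=(x,\;x+15).$$

In the second copy, interchange the criteria. With flow $y$ on each of the six routes, the route costs are

$$(11y+9,\,3y+19),\quad(5y+15,\,21y),\quad(21y,\,5y+15),\quad(3y+19,\,11y+9).$$

This flow is a Pareto equilibrium for $15/16<y<1$ and a weak equilibrium for $y=1$. Here $\Theta=24-4d$, so there is no weak equilibrium nearby once $d>6$. The jump is therefore not an artifact of the weak solution concept: a branch of Pareto equilibria ends at $d=6$.

### 4.2 Choice among shared facilities

**Corollary 4.3** *Suppose that every route has a private link and uses at most one link that is not private. Then* (ii)–(v) *of Theorem 3.5 hold, for any number of O/D pairs.*

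*Proof* Form a digraph whose nodes are the shared links and one extra node, which stands for using none. Each switch of a nonempty one-way set gives an arc, possibly a loop.

If there is a directed cycle, move one unit along each of its switches. No shared load changes. Otherwise, move one unit along each switch of a maximal directed path. Only its end nodes change load, and no arc enters the first or leaves the last. In both cases the displacement is nonzero and has the correct signs on private links, because the set is one-way. So it is a correction. □

### 4.3 Elastic demands

We return to the quasi-equilibrium problem (1), with demands depending on the flow as in [10]. Let $\lambda$ and $\mu$ range over metric spaces, with both metrics denoted by $\varrho$. Let $X=\{f\ge0:\|f\|_1\le D\}$, and let $\rho(f,\lambda)$ be an admissible demand vector for each $f\in X$. Put

$$S(\lambda,\mu)=\{f\in X:f\in S_W(\rho(f,\lambda),c(\mu))\}.$$

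**Corollary 4.4** *Let the system have private links and be correctable. Let the costs $c(\mu)$ be regular with common $h,m$ and $\beta=\gamma=1$, and let $M$ be the constant in* (7). *Suppose that*

$$\|\rho(f,\lambda)-\rho(f',\lambda')\|_1\le l_1\|f-f'\|_1+l_2\varrho(\lambda,\lambda')^{\alpha},\qquad\|c(\mu)-c(\mu')\|\le m_1\varrho(\mu,\mu')^{\gamma_1},$$

*and that $Ml_1<1$. Then $S(\lambda,\mu)$ is nonempty and*

$$\mathcal H\big(S(\lambda,\mu),S(\lambda',\mu')\big)\le\frac{M}{1-Ml_1}\Big(l_2\varrho(\lambda,\lambda')^{\alpha}+m_1\varrho(\mu,\mu')^{\gamma_1}\Big).$$

*Proof* By (7), the map $f\mapsto S_W(\rho(f,\lambda),c(\mu))$ is a contraction of $X$ with constant $Ml_1$ and nonempty compact values. The maps for two parameter values differ uniformly by at most $M(l_2\varrho(\lambda,\lambda')^\alpha+m_1\varrho(\mu,\mu')^{\gamma_1})$. Apply the theorems of Nadler and Lim. □

## 5 Conclusions

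For networks with a private link on every route, correctability decides whether the full set of weak vector Wardrop equilibria is Hölder continuous for all regular costs. It also decides connectedness and density of the Pareto equilibria. No uniqueness or prior information about the solutions is needed.

Three questions remain open here: the optimal exponent when $\beta>\gamma$, the exact criterion for a fixed number of criteria, and the exact criterion for an individual network without private links.
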